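# Regular Simplices in Coaxial Ellipsoids and the Hadamard Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regular simplices that are optimal for several ellipsoids at once in the smallest-ellipsoid problem of de Carli Silva and Tunçel. A Hadamard matrix of order $n$ yields one $n$-vertex simplex that is optimal for all ellipsoids with prescribed axes. We ask how many coaxial ellipsoids can always share an optimal simplex when no such matrix is available. If $n\ge3$ is not divisible by four, the answer is one. If $n$ is divisible by four, we prove that any $n/2-o(n)$ coaxial ellipsoids share an optimal simplex. We then find $n/2+O(\sqrt{n\log n})$ of them that can only share simplices arising from Hadamard matrices. Along the way, we compute the smallest ellipsoid of any given shape containing a regular simplex with an even number of vertices.

## 1. Introduction

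Fitting a graph with unit edges into a small convex body is a problem in which geometry, combinatorics and matrix analysis all take part. For Euclidean balls it is governed by the Lovász theta number. De Carli Silva and Tunçel [4] extended the problem to ellipsoids of a given shape, where even the optimal value for the complete graph $K_n$ remained unknown. They found this value when a Hadamard matrix of order $n$ exists, and their solution has a curious feature. It depends on the directions of the axes but not on their lengths, so one simplex is optimal for infinitely many ellipsoids.

In this paper, we ask how much of this feature needs the Hadamard matrix. *What is the largest $k$ such that any $k$ coaxial ellipsoids have a common optimal representation of $K_n$?* We show that $k=1$ unless $n$ is a multiple of four. For multiples of four there is a sharp threshold at $(1/2+o(1))n$. Below it, a common optimal simplex always exists, and it need not come from a Hadamard matrix. Above it, suitable ellipsoids exclude every simplex that does not come from one. Thus the constant $1/2$ is attained unconditionally, and any larger constant is equivalent to the Hadamard conjecture for all large orders.

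The existence proof rests on a topological lemma about the gaps between the entries of a vector. It also gives the optimal value for $K_n$ for every even $n$ and every shape, and it produces simultaneous zero diagonals for commuting symmetric matrices. The converse rests on a rigidity property of partial Hadamard matrices, which lets us force one more Hadamard column at a time without adding ellipsoids.

## 2. Preliminaries

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the real symmetric, positive semidefinite and positive definite matrices of order $n$, and $\mathbb O^n$ for the orthogonal ones. The standard basis vectors are $e_i$, their sum is $\bar e$, and $[n]:=\{1,\dots,n\}$. The diagonal of a matrix $A$ is $\operatorname{diag}(A)$, and $\operatorname{Diag}(a)$ is the diagonal matrix with diagonal $a$. The symbol $\circ$ stands for the entrywise product, and $\|\cdot\|$ for the Euclidean or Frobenius norm. An arrow, as in $w^\uparrow$ or $\lambda^\uparrow(A)$, means that the entries or eigenvalues are sorted in nondecreasing order. We put $t_+:=\max\{t,0\}$.

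A *partial Hadamard matrix* is a matrix $H\in\{\pm1\}^{n\times d}$ with $H^TH=nI$. If $d=n$, it is a *Hadamard matrix* and $n$ is a *Hadamard order*. The numbers $2$ and $4$ are Hadamard orders, and the Hadamard conjecture asserts the same for every multiple of four.

We use two tail bounds. If $X$ is a sum of at most $n$ independent $\{0,1\}$-valued random variables and $\tau>0$, then Hoeffding's inequality gives $\Pr[X\le \mathbb EX-\tau]\le \exp(-2\tau^2/n)$. The second is the matrix Azuma inequality [11, Theorem 7.1]. Let $X_1,\dots,X_s$ be a martingale difference sequence of self-adjoint operators on a space of dimension at most $n$, with operator norms at most $c_1,\dots,c_s$. Then
$$\Pr\Big[\lambda_{\min}\Big(\sum_i X_i\Big)\le-\tau\Big]\le n\exp\Big(-\frac{\tau^2}{8\sum_i c_i^2}\Big).\tag{2.1}$$

## 3. Optimal simplices for coaxial ellipsoids

A *unit-distance representation* of a graph $G$ assigns a point $u_i$ to each node $i$ so that adjacent nodes are at distance one. For $A\in\mathbb S^d_+$ and $p\in[1,\infty]$, the problem introduced in [4] is
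$$\mathcal E_p(G;A):=\inf_u\big\|(u_i^TAu_i)_{i\in V(G)}\big\|_p ,$$
where $u$ ranges over such representations in $\mathbb R^d$. A finite infimum is attained [4, Section 5]. For $p=\infty$, it is the least $t$ such that $G$ can be represented in $\{x:x^TAx\le t\}$.

By a *simplex* we mean a unit-distance representation of $K_n$ in $\mathbb R^{n-1}$. Relative to its barycentre $c$, a simplex has Gram matrix $\frac12(I-\bar e\bar e^T/n)$. Hence the simplices are the maps
$$u_i=c+2^{-1/2}W^Te_i,\qquad\text{where } \begin{bmatrix}n^{-1/2}\bar e& W\end{bmatrix}\in\mathbb O^n.\tag{3.1}$$
A simplex is a *Hadamard representation* if $c=0$ and all entries of $W$ are $\pm n^{-1/2}$. Every simplex satisfies
$$\frac1n\sum_{i=1}^n u_i^TAu_i=\frac{\operatorname{Tr}(A)}{2n}+c^TAc.\tag{3.2}$$

Call a simplex *balanced for* $A\in\mathbb S^{n-1}$ if $c=0$ and $u_i^TAu_i=\operatorname{Tr}(A)/(2n)$ for all $i$. For positive definite $A$, this says that it is inscribed in a concentric ellipsoid of shape $A$. When $c=0$, the matrices for which a simplex is balanced form a linear space containing $I$. For a Hadamard representation, this space contains all diagonal matrices.

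Suppose that some simplex is balanced for $A\in\mathbb S_+^{n-1}$. Then (3.2) and the power mean inequality give
$$\mathcal E_p(K_n;A)=n^{1/p}\,\frac{\operatorname{Tr}(A)}{2n}\qquad\text{for all }p\in[1,\infty].\tag{3.3}$$
If moreover $A$ is positive definite and $p>1$, then the optimal solutions are exactly the balanced simplices.

### 3.1. One ellipsoid

Formula (3.3) was proved in [4] for Hadamard orders. When $A$ is an orthogonal projection, $\mathcal E_\infty(K_n;A)$ is a squared outer radius of the regular simplex. In that case Brandenberg [1] proved the formula for all even $n$, and for many ranks when $n$ is odd. For even $n$, neither restriction is needed:

**Theorem 3.1.** *Let $n$ be even. Then every $A\in\mathbb S^{n-1}_+$ has a balanced simplex, so (3.3) holds.*

Let $G$ have clique number and chromatic number equal to the same even number $n$. There are homomorphisms between $G$ and $K_n$ in both directions. Theorem 3.1 and the dimension reduction in [4, Section 5] therefore give
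$$\mathcal E_\infty(G;A)=\frac1{2n}\sum_{i=1}^{n-1}\lambda_i^\uparrow(A)\qquad\text{for all }A\in\mathbb S^d_+\text{ with }d\ge n-1.$$

For odd $n$, formula (3.3) fails for $A=e_1e_1^T$ and $p=\infty$, since no $\pm1$ vector is orthogonal to $\bar e$. We do not determine $\mathcal E_\infty(K_n;A)$ for all $A$ in this case, but exceptions can occur only for very lopsided spectra:

**Proposition 3.2.** *Let $n\ge7$ be odd and let $A\in\mathbb S^{n-1}_+$. If $\lambda_3^\uparrow(A)\le\operatorname{Tr}(A)/(n-1)\le\lambda^\uparrow_{n-3}(A)$, then $A$ has a balanced simplex, so (3.3) holds.*

*Proof.* See Appendix A. ∎

### 3.2. Several ellipsoids

Let $s(n)$ be the supremum of all $k$ such that, for any diagonal $A_1,\dots,A_k\in\mathbb S^{n-1}_{++}$, the problems $\mathcal E_\infty(K_n;A_1),\dots,\mathcal E_\infty(K_n;A_k)$ have a common optimal solution. Set
$$\kappa(n):=\Big\lceil \frac n2+17\sqrt{n\ln(2n)}\Big\rceil+1.$$
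Our main result is the following.

**Theorem 3.3.** *Let $n\ge3$.*

1. *If $4\nmid n$, then $s(n)=1$.*
2. *If $4\mid n$, then $s(n)\ge3$ and $s(n)\ge n/2-O(n^{0.99})$.*
3. *We have $s(n)\ge\kappa(n)$ if and only if $n$ is a Hadamard order, and then $s(n)=\infty$.*

Thus, for multiples of four, $s(n)$ is either infinite or $(1/2+o(1))n$. The next two theorems describe the two sides of the threshold.

**Theorem 3.4.** *Let $n=m+m'$, where $2\le m\le m'$ are Hadamard orders. Then any $m-1$ diagonal matrices in $\mathbb S^{n-1}$ have a common balanced simplex. Any $m-2$ of them have one that is not a Hadamard representation.*

**Theorem 3.5.** *For every $n\ge3$ there are $\kappa(n)$ diagonal matrices in $\mathbb S^{n-1}_{++}$ such that every simplex balanced for all of them is a Hadamard representation.*

To apply Theorem 3.4 we use a decomposition due to de Launey and Gordon [5], which Graham and Shparlinski [8] made unconditional. We state it with a weaker exponent than theirs.

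**Proposition 3.6** ([5, 8]). *Every sufficiently large multiple $n$ of four is a sum of two Hadamard orders, each equal to $n/2+O(n^{0.99})$.*

*Proof.* See Appendix A. ∎

These statements locate the threshold whether or not the Hadamard conjecture is true. For $4\mid n$, the least number of coaxial ellipsoids that have no common optimal simplex other than Hadamard representations is $(1/2+o(1))n$.

Earlier work on partial Hadamard matrices corresponds to one particular family, namely $A_t=I+e_te_t^T$ for $t\in[k]$. A simplex with $c=0$ is balanced for this family exactly when the first $k$ columns of $\sqrt n\,W$ are $\pm1$ vectors. So a common balanced simplex exists if and only if there is an $n\times(k+1)$ partial Hadamard matrix. For $4\mid n$, this was shown for $k=n/2-o(n)$ in [5, 8], and recently for $k=n-O(n^{3/4})$ by Young [12]. Theorem 3.4 extends the first result to arbitrary coaxial ellipsoids. By Theorem 3.5, the same extension of the second would prove the Hadamard conjecture for all large orders.

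### 3.3. Proof of Theorem 3.3

We use Theorems 3.1, 3.4 and 3.5, which are proved in Sections 4 and 5. Since optima are attained, $s(n)\ge1$. For even $n$, Theorem 3.1 shows that the optimal simplices are the balanced ones.

Let $n\equiv2\pmod 4$. A simplex balanced for both $I+e_1e_1^T$ and $I+e_2e_2^T$ gives three pairwise orthogonal $\pm1$ vectors in $\mathbb R^n$. This requires $4\mid n$, so $s(n)=1$.

Let $n$ be odd, and take $A_1:=I$ and $A_2:=e_1e_1^T+\varepsilon I$. A simplex optimal for $A_1$ has $c=0$. The first column $w$ of $W$ sums to zero, and one of the two signs occurs in it at most $(n-1)/2$ times. Hence
$$1=\|w\|^2\le\|w\|_\infty\|w\|_1\le(n-1)\|w\|_\infty^2,$$
and the objective value of this simplex for $A_2$ is at least $1/(2(n-1))$. Now consider a simplex for which $w$ takes two values, with multiplicities $(n\pm1)/2$. These values differ by $(4n/(n^2-1))^{1/2}$. After a translation, the first coordinate of every vertex has square $n/(2(n^2-1))$, which is less than $1/(2(n-1))$. So there is no common optimum for small $\varepsilon>0$. This proves part 1.

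The asymptotic bound in part 2 follows from Theorem 3.4 and Proposition 3.6. The bound $s(n)\ge3$ is proved in Section 4.3.

If $s(n)\ge\kappa(n)$, then $4\mid n$ by part 1. The matrices of Theorem 3.5 then have a common balanced simplex, so $n$ is a Hadamard order. Conversely, a Hadamard representation is optimal for every diagonal matrix in $\mathbb S^{n-1}_{++}$. ∎

## 4. Zero diagonals for commuting matrices

Every real matrix of trace zero is orthogonally similar to a matrix with zero diagonal [7]. Damm and Faßbender [3] showed that two such matrices can be treated simultaneously except for two diagonal entries of one of them, and that this exception cannot be avoided in general. We need the corresponding problem for many commuting symmetric matrices, which we may take to be diagonal.

Let $L\subseteq\mathbb R^n$ be a subspace of $\bar e^\perp$. Adapting the terminology of [3], we say that $Q\in\mathbb O^n$ *hollowizes* $L$ if $(Q\circ Q)a=0$ for all $a\in L$. Equivalently, $Q\operatorname{Diag}(a)Q^T$ has zero diagonal for all $a\in L$. Let $\mathcal N_k$ be the set of positive integers $n$ for which every such $L$ with $\dim L\le k$ can be hollowized. A Hadamard order belongs to every $\mathcal N_k$.

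**Theorem 4.1.** *Let $m,m'\in\mathcal N_k$ with $k\le m\le m'$. Then $n:=m+m'\in\mathcal N_k$. Moreover, if $\dim L\le k$ and $\dim L<n/2$, then $L$ is hollowized by some $Q$ such that $\sqrt n\,Q$ is not a Hadamard matrix.*

### 4.1. Vectors with equal gaps

For $w\in\mathbb R^n$ and $i\in[n-1]$, define the gap $g_i(w):=w^\uparrow_{i+1}-w^\uparrow_i$. Put $g_0(w):=0$. The gaps are not linear functions, but equations between them can be solved as if they were.

**Lemma 4.2.** *Let $X$ be a subspace of $\bar e^\perp$ with $\dim X>r$, and let $i_1,j_1,\dots,i_r,j_r\in\{0,\dots,n-1\}$. Then some nonzero $w\in X$ satisfies $g_{i_t}(w)=g_{j_t}(w)$ for all $t\in[r]$.*

*Proof.* We may assume that $r\ge1$. If $w\in X$ and $g_i(w)>0$, let $\chi_i(w)\in\{0,1\}^n$ indicate the positions of the $n-i$ largest entries of $w$. The map $\chi_i$ is locally constant on the open set where $g_i>0$. These entries have a larger mean than $w$, whose mean is zero, so $w^T\chi_i(w)>0$.

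Let $\Pi$ be the orthogonal projection onto $X$, and define
$$\Phi(w):=\Pi\sum_{t=1}^r\Big[\big(g_{i_t}(w)-g_{j_t}(w)\big)_+\,\chi_{i_t}(w)+\big(g_{j_t}(w)-g_{i_t}(w)\big)_+\,\chi_{j_t}(w)\Big],$$
where terms with coefficient zero are omitted. Each coefficient of $\chi_i$ is continuous and at most $g_i$, so $\Phi$ is well defined and continuous on $X$.

If the lemma fails, then $w^T\Phi(w)>0$ on the unit sphere of $X$. Normalizing the segment from $w$ to $\Phi(w)$ shows that $\Phi/\|\Phi\|$ is homotopic to the identity of this sphere. It has degree one, so it is surjective.

However, at most one of the two terms is present for each $t$. Hence every value of $\Phi$ lies in the span of at most $r$ vectors from the finite set $\Pi\{0,1\}^n$. So $X$ is covered by finitely many proper subspaces, a contradiction. ∎

**Proposition 4.3.** *Let $1\le m\le n/2$, and let $L$ be a subspace of $\bar e^\perp$ with $\dim L\le m$. Then some $x\in L^\perp$ has, after a permutation of the coordinates, the form*
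$$x=(t_1,1-t_1,\dots,t_m,1-t_m,0,\dots,0)^T,\qquad t_1,\dots,t_m\in[0,1].\tag{4.1}$$
*If $\dim L<n/2$, then $x$ can be chosen not to be a multiple of $\bar e$.*

*Proof.* If $\dim L=n/2$, take $x:=\bar e/2$. Otherwise, put $\delta:=n-2m$ and $X:=L^\perp\cap\bar e^\perp$, and consider the equations
$$g_i(w)=0\quad(1\le i<\delta),\qquad g_{\delta+l}(w)=g_{n-l}(w)\quad(1\le l<m).$$
If $\delta\ge1$, there are $n-m-2$ equations and $\dim X\ge n-m-1$. If $\delta=0$, there are $m-1$ equations and $\dim X\ge m$. So Lemma 4.2 provides a nonzero solution $w\in X$.

The $\delta$ smallest entries of $w$ are equal, and $\sigma:=w^\uparrow_{\delta+l}+w^\uparrow_{n+1-l}$ is the same for all $l\in[m]$. Also $\sigma-2w_1^\uparrow\ge w_n^\uparrow-w_1^\uparrow>0$. The vector $x:=(w-w_1^\uparrow\bar e)/(\sigma-2w_1^\uparrow)$ has all the required properties. ∎

Geometrically, the barycentre of $n\ge2m$ labelled points in $\mathbb R^m$ is also the barycentre of $m$ points, one on each segment of some matching. This resembles a theorem of Dobbins [6], by which every point of an $m$-dimensional polytope is the barycentre of $m$ points on its edges. For our purpose it is essential that no two segments share a label.

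### 4.2. Proof of Theorem 4.1

Let $\dim L\le k$, and take $x$ from Proposition 4.3. Permuting the coordinates only permutes the columns of $Q$, so we may assume (4.1). Define two matrices by listing their rows:

- $R_1\in\mathbb R^{m\times n}$ has the rows $\sqrt{t_l}\,e_{2l-1}^T+\sqrt{1-t_l}\,e_{2l}^T$ for $l\in[m]$;
- $R_2\in\mathbb R^{m'\times n}$ has the rows $\sqrt{1-t_l}\,e_{2l-1}^T-\sqrt{t_l}\,e_{2l}^T$ for $l\in[m]$, and $e_j^T$ for $j>2m$.

Together these rows form an orthonormal basis. The rows of $R_1\circ R_1$ sum to $x^T$, and those of $R_2\circ R_2$ sum to $(\bar e-x)^T$. Both vectors are orthogonal to $L$. Hence the subspaces
$$L_b:=(R_b\circ R_b)L,\qquad b\in\{1,2\},$$
consist of vectors with sum zero. They have dimension at most $k$, so each $L_b$ is hollowized by some $Q_b$. Put
$$Q:=\begin{bmatrix}Q_1R_1\\ Q_2R_2\end{bmatrix}\in\mathbb O^n.\tag{4.2}$$
Every column of $R_b$ has at most one nonzero entry, so
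$$(Q_bR_b)\circ(Q_bR_b)=(Q_b\circ Q_b)(R_b\circ R_b).$$
Thus $Q$ hollowizes $L$. The first $m$ rows of $Q\circ Q$ sum to $x^T$. So if $x$ is not a multiple of $\bar e$, then $\sqrt n\,Q$ is not a Hadamard matrix. ∎

### 4.3. Proofs of Theorems 3.1 and 3.4

Given diagonal $A_1,\dots,A_k\in\mathbb S^{n-1}$, let $L\subseteq\mathbb R^n$ be spanned by
$$ne_1-\bar e\qquad\text{and}\qquad(-\operatorname{Tr}(A_t))\oplus\operatorname{diag}(A_t)\quad(t\in[k]).\tag{4.3}$$
Then $L\subseteq\bar e^\perp$ and $\dim L\le k+1$. Suppose that $Q$ hollowizes $L$. The first vector in (4.3) gives $Q_{i1}^2=1/n$ for all $i$. After negating some rows, we have $Q=\begin{bmatrix}n^{-1/2}\bar e&W\end{bmatrix}$. The other vectors give $(W\circ W)\operatorname{diag}(A_t)=\operatorname{Tr}(A_t)\,\bar e/n$. So the simplex (3.1) with $c=0$ is balanced for every $A_t$.

Theorem 4.1 with $m=2$ shows by induction that every even number is in $\mathcal N_2$. Since we may diagonalize $A$ by an orthogonal change of coordinates, Theorem 3.1 follows. In the same way, every multiple of four is in $\mathcal N_4$, which gives $s(n)\ge3$ for $4\mid n$.

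Finally, if $m\le m'$ are Hadamard orders, then Theorem 4.1 applies with $k=m$. This proves the first assertion of Theorem 3.4. For the second, note that $m-2$ matrices give $\dim L\le m-1<n/2$. ∎

## 5. Ellipsoids that force Hadamard representations

Throughout this section, $n\ge3$ is fixed, $\kappa:=\kappa(n)$, and $q:=\kappa-1$. For a matrix $W\in\mathbb R^{n\times d}$ with orthonormal columns, set
$$Z(W):=n\,(W\circ W)-\bar e\bar e^T.$$
This vanishes exactly when $\sqrt n\,W$ is a partial Hadamard matrix. A simplex with $c=0$ is balanced for $\operatorname{Diag}(a)$ exactly when $Z(W)a=0$. So we look for a matrix $M$ with $\kappa$ columns such that $Z(W)M=0$ implies $Z(W)=0$.

We first solve the linearized problem. Linearizing the map $W\mapsto W\circ W$ is a familiar device in the study of Hadamard matrices; see [10]. For an $n\times d$ partial Hadamard matrix $H$ with columns $h_j$, let $\mathcal T_H$ be the space of all $Z\in\mathbb R^{n\times d}$ whose columns $z_j$ satisfy
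$$(h_j\circ h_l)^T(z_j+z_l)=0\qquad\text{for all }j,l\in[d].\tag{5.1}$$

**Proposition 5.1.** *Let $q<d\le n$, and let $H$ be an $n\times d$ partial Hadamard matrix. Then there is $N\in\mathbb R^{d\times q}$ such that the map $Z\mapsto ZN$ is injective on $\mathcal T_H$.*

### 5.1. Proof of Proposition 5.1

Put $V:=\bar e^\perp$ and $\Lambda:=\ln(2n)$. For $j\ne l$, let $f_{jl}:=n^{-1/2}\,h_j\circ h_l\in V$. For fixed $j$, these vectors are orthonormal. Hence, for $j\in R\subseteq[d]$, the operator
$$P_{j,R}:=\sum_{l\in R\setminus\{j\}}f_{jl}f_{jl}^T$$
is an orthogonal projection. Let $F(R):=|R|^{-1}\sum_{j\in R}P_{j,R}$. We regard all these as operators on $V$. Note that $0\preceq F(R)\preceq I$.

Let $\pi$ be a uniformly random permutation of $[d]$, revealed in the order $\pi(d),\pi(d-1),\dots$. Put $R_r:=\{\pi(1),\dots,\pi(r)\}$ and $P_r:=P_{\pi(r),R_r}$. Let $\mathcal F_r$ be the $\sigma$-algebra generated by $\pi(r+1),\dots,\pi(d)$. It determines $R_r$, and
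$$\mathbb E[P_r\mid\mathcal F_r]=F(R_r).\tag{5.2}$$
For $2\le r\le d$, define
$$\rho_r:=\Big(\frac{(r-1)(2d-n)}{d(d-1)}-8\sqrt{\Lambda/r}\Big)_+\in[0,1].$$

**Lemma 5.2.** *With probability at least $3/4$, we have $F(R_r)\succeq\rho_rI$ for all $r\in\{2,\dots,d\}$.*

*Proof.* We first bound $F([d])$. The matrix $S:=HH^T/n$ is an orthogonal projection whose diagonal entries all equal $d/n$. Let $y\in V$ and $D:=\operatorname{Diag}(y)$. Since $H^TDH$ has zero diagonal,
$$d\;y^TF([d])y=\frac1n\|H^TDH\|^2=n\|SDS\|^2.$$
Furthermore,
$$\|SDS\|^2=\|DS\|^2-\|(I-S)DS\|^2\ge\|DS\|^2-\|(I-S)D\|^2=\Big(\frac{2d}n-1\Big)\|y\|^2.$$
Therefore
$$F([d])\succeq\frac{2d-n}{d}\,I.\tag{5.3}$$

Next we use the classical reverse martingale of a $U$-statistic. Put $U_r:=F(R_r)/(r-1)$. For $r\ge3$ we have $(r-1)F(R_{r-1})=rF(R_r)-2P_r$, so
$$U_{r-1}-U_r=\frac{2\,(F(R_r)-P_r)}{(r-1)(r-2)}.$$
By (5.2), these are martingale differences, with operator norms at most $2/((r-1)(r-2))$. Fix $r$ with $2\le r<d$. Then
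$$F(R_r)-(r-1)U_d=(r-1)\sum_{i=r+1}^d(U_{i-1}-U_i),$$
and the squared norm bounds of the terms on the right add up to at most
$$(r-1)^2\sum_{i>r}\frac{4}{(i-1)^2(i-2)^2}\le\frac{4(r-1)}{r}\sum_{i>r}\frac1{(i-1)(i-2)}=\frac4r.$$
Apply (2.1) with $\tau=8\sqrt{\Lambda/r}$ and use (5.3). It follows that $F(R_r)\succeq\rho_rI$ fails with probability at most $n\exp(-2\Lambda)=1/(4n)$. For $r=d$ it always holds. A union bound finishes the proof. ∎

*Proof of Proposition 5.1.* Put $b:=d-q\ge1$. For $r\in[d]$, an integer $t\ge0$, and vectors $\beta_{r+1},\dots,\beta_d,\gamma_1,\dots,\gamma_t\in\mathbb R^b$, consider the linear maps $\Sigma\colon\mathbb R^b\to V$ satisfying
$$P_i\Sigma\beta_i=0\quad(r<i\le d),\qquad\Sigma\gamma_1=\dots=\Sigma\gamma_t=0.\tag{5.4}$$
Let $\phi_r(t)$ be the least dimension of this solution space over all choices of the vectors. It is determined by $\mathcal F_r$. The coefficients of (5.4) are linear in the vectors, so the minimum is attained on a dense open set of choices. Clearly $\phi_d(t)=(n-1)(b-t)_+$. We will show that $\phi_1(0)=0$ for some $\pi$.

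Fix $r\ge2$ and $t\ge0$, and condition on $\mathcal F_r$. Choose $\beta_{r+1},\dots,\beta_d,\gamma_1,\dots,\gamma_{t+1}$ so that both $\phi_r(t)$ and $\phi_r(t+1)$ are attained. The subspace
$$Y:=\{\Sigma\gamma_{t+1}:\Sigma\text{ satisfies (5.4)}\}\subseteq V$$
has dimension $\phi_r(t)-\phi_r(t+1)$, and it does not depend on $\pi(r)$. Let $\Pi_Y$ be the orthogonal projection onto $Y$. The choice $\beta_r:=\gamma_{t+1}$ shows that
$$\phi_{r-1}(t)\le\phi_r(t)-\dim(P_rY)\le\phi_r(t)-\operatorname{Tr}(\Pi_YP_r\Pi_Y),$$
because $\Pi_YP_r\Pi_Y$ has rank $\dim(P_rY)$ and its eigenvalues lie in $[0,1]$. If $F(R_r)\succeq\rho_rI$, then (5.2) yields
$$\mathbb E[\phi_{r-1}(t)\mid\mathcal F_r]\le(1-\rho_r)\,\phi_r(t)+\rho_r\,\phi_r(t+1).\tag{5.5}$$

Let $\Omega_r$ be the event that $F(R_i)\succeq\rho_iI$ for all $i$ with $r<i\le d$, and put $\psi_r(t):=\mathbb E[\phi_r(t)\mathbf 1_{\Omega_r}]$. The event $\Omega_{r-1}$ is determined by $\mathcal F_r$ and is contained in $\Omega_r$. So (5.5) gives
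$$\psi_{r-1}(t)\le(1-\rho_r)\,\psi_r(t)+\rho_r\,\psi_r(t+1).$$
Let $X$ be a sum of independent $\{0,1\}$-valued variables with means $\rho_2,\dots,\rho_d$. Iterating the last inequality, we obtain
$$\psi_1(0)\le(n-1)\,\mathbb E(b-X)_+\le n^2\Pr[X<b].$$
Since $q\ge n/2+17\sqrt{n\Lambda}$, we have
$$\mathbb EX\ge d-\frac n2-16\sqrt{n\Lambda}\ge b+\sqrt{n\Lambda}.$$
Hoeffding's inequality now gives $\psi_1(0)\le n^2\exp(-2\Lambda)=1/4$. On the other hand, $\Pr[\Omega_1]\ge3/4$ by Lemma 5.2. Hence the nonnegative integer $\phi_1(0)$ vanishes for some $\pi$.

Relabel the columns so that this $\pi$ is the identity, and put $\beta_1:=0$. We have found vectors $\beta_j$ for which the system
$$f_{jl}^T\Sigma\beta_j=0\qquad(1\le l<j\le d)$$
has no nonzero solution $\Sigma\colon\mathbb R^b\to V$. This property survives small changes of the coefficients. So, for large $\theta$, it also holds for the system
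$$f_{jl}^T\Sigma(\beta_j+\theta^{\,l-j}\beta_l)=0\qquad(1\le l<j\le d).\tag{5.6}$$

Let $B\in\mathbb R^{b\times d}$ have columns $\theta^j\beta_j$. It has rank $b$, since otherwise a nonzero $\Sigma$ with $\Sigma B=0$ would solve (5.6). Let the $q$ columns of $N$ be a basis of the null space of $B$. If $Z\in\mathcal T_H$ and $ZN=0$, then $Z=\Sigma B$ for some $\Sigma\in\mathbb R^{n\times b}$. The equations (5.1) with $j=l$ show that $\Sigma$ maps into $V$, and those with $l<j$ become (5.6). Hence $Z=0$. ∎

### 5.2. Proof of Theorem 3.5

Call $M\in\mathbb R^{d\times\kappa}$ *coercive* if there is $C>0$ such that
$$\|Z(W)\|\le C\,\|Z(W)M\|\tag{5.7}$$
for every $W\in\mathbb R^{n\times d}$ with orthonormal columns. The coercive matrices form an open set: if $\|M'-M\|\le1/(2C)$, then $M'$ satisfies (5.7) with constant $2C$.

**Proposition 5.3.** *For every $d\in[n]$ there is a coercive $d\times\kappa$ matrix.*

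*Proof.* For $d\le\kappa$, take the identity matrix padded with zero columns. Suppose that $\kappa\le d<n$ and that the statement holds for $d$. We prove it for $d+1$.

Fix an $n\times d$ partial Hadamard matrix $H$. Injectivity of $Z\mapsto ZN$ on $\mathcal T_H$ means that some minor, a polynomial in $N$, is nonzero. By Proposition 5.1, it therefore holds for a dense open set of matrices $N\in\mathbb R^{d\times q}$. There are only finitely many $H$, possibly none. So we may choose a coercive matrix $M=\begin{bmatrix}N&v\end{bmatrix}$, with constant $C$, such that $N$ works for all $H$.

We claim that the last column $v$ is redundant when $Z:=Z(W)$ is small. That is, there are $\delta,C_1>0$ such that
$$\|Z\|\le\delta\quad\Longrightarrow\quad\|Z\|\le C_1\|ZN\|.\tag{5.8}$$
Write $\sqrt n\,W_{ij}=H_{ij}\sqrt{1+Z_{ij}}$ with $H_{ij}\in\{\pm1\}$. For $\|Z\|\le1/2$, expanding $W^TW=I$ gives
$$nI_{jl}=h_j^Th_l+\tfrac12(h_j\circ h_l)^T(z_j+z_l)+O(\|Z\|^2).$$
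Here and below, the implied constants do not depend on $W$. Since $h_j^Th_l$ is an integer, we have $H^TH=nI$ once $\|Z\|$ is small enough. The left sides of (5.1) are then $O(\|Z\|^2)$. By the choice of $N$, these left sides and the entries of $ZN$ together define an injective linear map on $\mathbb R^{n\times d}$. Hence $\|Z\|=O(\|Z\|^2+\|ZN\|)$, which proves (5.8) for small $\delta$.

We use the redundant column to control one more column of $W$. Put $\varepsilon:=\delta/(2Cn)$ and
$$M':=\begin{bmatrix}N&v\\0&\varepsilon\end{bmatrix}\in\mathbb R^{(d+1)\times\kappa}.$$
Let $W'=\begin{bmatrix}W&w\end{bmatrix}$ have orthonormal columns, and write $Z':=Z(W')=\begin{bmatrix}Z&z\end{bmatrix}$. Every column of $Z'$ has norm at most $n$, and
$$Z'M'=\begin{bmatrix}ZN&\ Zv+\varepsilon z\end{bmatrix}.$$

If $\|Z\|>\delta$, then $\|Z'M'\|\ge\|ZM\|-\varepsilon n\ge\delta/(2C)$, while $\|Z'\|\le n^{3/2}$. If $\|Z\|\le\delta$, then (5.8) gives $\|Z\|\le C_1\|Z'M'\|$, and so
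$$\varepsilon\|z\|\le\|Zv+\varepsilon z\|+\|Z\|\,\|v\|\le(1+C_1\|v\|)\,\|Z'M'\|.$$
In both cases $\|Z'\|$ is at most a constant multiple of $\|Z'M'\|$. Thus $M'$ is coercive. ∎

*Proof of Theorem 3.5.* Take a coercive matrix $M\in\mathbb R^{(n-1)\times\kappa}$. For $t\in[\kappa]$, put $A_t:=\operatorname{Diag}(Me_t)+\mu I$, with $\mu$ so large that every $A_t$ is positive definite. A simplex balanced for all $A_t$ has $c=0$, so it is also balanced for $I$, and hence for all $\operatorname{Diag}(Me_t)$. Thus $Z(W)M=0$, and (5.7) gives $Z(W)=0$. ∎

Since $\mu$ is arbitrarily large and coercivity is an open condition, these ellipsoids may be taken as close to balls as we wish, and their axis lengths may be perturbed slightly.

The case $d=n$ of Proposition 5.3 gives the same threshold for zero diagonals:

**Corollary 5.4.** *If $4\mid n$, then any $n/2-O(n^{0.99})$ commuting matrices in $\mathbb S^n$ of trace zero can be given zero diagonals by one orthogonal similarity. The same holds for any $\kappa(n)$ such matrices if and only if $n$ is a Hadamard order.*

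*Proof.* The first assertion follows from Theorem 4.1 and Proposition 3.6. Hadamard orders belong to $\mathcal N_\kappa$. Conversely, let $n\in\mathcal N_\kappa$, and let $M\in\mathbb R^{n\times\kappa}$ be coercive. Project the columns of $M$ onto $\bar e^\perp$, and let $Q$ hollowize the span of these projections. Since also $Z(Q)\bar e=0$, we get $Z(Q)M=0$. Hence $\sqrt n\,Q$ is a Hadamard matrix. ∎

## Appendix A. Proofs of Propositions 3.2 and 3.6

*Proof of Proposition 3.2.* Diagonalize $A$ and subtract a multiple of $I$, so that $A=\operatorname{Diag}(a)$ with $\bar e^Ta=0$. By hypothesis, three entries of $a$ are nonnegative and three others are nonpositive. Label the entries so that $a_1$ has the least absolute value among these six, and so that $a_2,a_4\ge|a_1|$ and $a_3,a_5\le-|a_1|$.

Put $\alpha:=-(n-3)a_1/(2n)$. Since $|\alpha|\le|a_1|$, there are $t_2,t_3\in[0,1]$ with
$$t_2a_2+(1-t_2)a_3=t_3a_4+(1-t_3)a_5=\alpha.$$
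Let $t_1:=3/n$, and define $x$ by (4.1) with $m=3$. The space $L$ in (4.3) is spanned by $ne_1-\bar e$ and $0\oplus a$, and $x$ is orthogonal to both vectors.

Now apply the construction of Section 4.2. The space $L_1$ is spanned by $(2,-1,-1)^T$ and $(-2\alpha,\alpha,\alpha)^T$. These vectors are proportional, and $L_1$ is hollowized by any matrix in $\mathbb O^3$ with constant first column. The space $L_2$ has dimension at most two, and it can be hollowized because $n-3$ is even. Hence (4.2) hollowizes $L$, and Section 4.3 turns this into a balanced simplex. ∎

*Proof of Proposition 3.6.* We repeat the argument of [5, 8] for completeness. It uses three published facts.

- (a) For every odd prime $\ell$, the number $2(\ell+1)$ is a Hadamard order [9].
- (b) There is a constant $C_0$ such that $2^tv$ is a Hadamard order whenever $v$ is odd and $2^t\ge C_0v^{2/3}$ [2].
- (c) Fix $\varepsilon>0$. If $x$ is large, $\nu$ is a power of two, and $\nu x^{7/12+\varepsilon}\le y\le x$, then every odd residue class modulo $\nu$ contains a prime in $(x,x+y]$. This follows from the asymptotic formula of Gallagher, Iwaniec and Huxley stated in [8, Section 3].

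Let $\nu$ be the least power of two with $\nu^{5/3}\ge C_0n^{2/3}$, so that $\nu=O(n^{2/5})$. The number $n/2-1$ is odd, and $2/5+7/12<0.99$. By (c), for large $n$ there is a prime $\ell\equiv n/2-1\pmod\nu$ with $n/4<\ell\le n/4+n^{0.99}$. By (a), $m':=2(\ell+1)$ is a Hadamard order.

The positive integer $m:=n-m'$ is divisible by $\nu$. Writing $m=2^tv$ with $v$ odd, we have $2^t\ge\nu\ge C_0(n/\nu)^{2/3}\ge C_0v^{2/3}$. By (b), $m$ is a Hadamard order as well. ∎
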